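# AN ELEMENTARY PROOF OF THE UNIFORM ERROR BOUND FOR GENERALIZED KERNEL ESTIMATORS OF QUANTILE DENSITY

Claude

*Autonomous unpublished manuscript*

Cheng's in-probability bound for the uniform error of generalized kernel quantile density estimators, on a compact subinterval of $(0,1)$, is proved without Brownian bridges or strong approximation. The probabilistic work reduces to one application of Doob's inequality to sums of exponential variables. Cheng's kernel conditions are kept, the two tail conditions are dropped, and the quantile density need only be continuously differentiable.

*Key words and phrases.* Quantile density function, kernel smoothing, modulus of continuity, exponential spacings.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from an absolutely continuous distribution with quantile function $Q$ and quantile density $q=Q'$. In terms of the order statistics, the empirical quantile function is $\tilde Q_n(t)=X_{(\lceil nt\rceil)}$, $0<t<1$. A kernel $K_n$ and a measure $\mu_n$ on $[0,1]$ determine the estimators

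$$
\hat Q_n(u)=\int_0^1\tilde Q_n(t)K_n(u,t)\,d\mu_n(t),\qquad \hat q_n(u)=\frac{d}{du}\hat Q_n(u). \tag{1.1}
$$

This class contains the convolution estimators of Parzen (1979) and Falk (1986), as well as Bernstein polynomial estimators.

Cheng [(1995), Theorem 2.1] bounded the uniform error of $\hat q_n$ on compact subintervals of $(0,1)$. That proof replaces the quantile process by Brownian bridges, using the strong approximation of Csörgő and Révész (1978), and then applies the modulus of continuity theorem for the bridge. The approximation rests on the Komlós–Major–Tusnády construction and requires two conditions on the tails of $q$. The class (1.1) was studied further by Cheng and Parzen (1997) and Cheng (2002). For convolution kernels, exact almost sure rates were obtained by Xiang (1994) and, through the Bahadur–Kiefer expansion, by Franguridi (2022).

In this paper Cheng's bound is proved from textbook facts. The random part of the error is at most a kernel constant times the modulus of continuity of $\tilde Q_n-Q$. Taylor's formula reduces this modulus to that of a random walk with exponential steps, and Doob's inequality bounds the latter.

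The individual devices are known. Stute (1982) derived rates for density estimators from oscillation moduli. Under restrictions on the window width, sharp limit laws for the oscillations of quantile processes are given by Mason (1984), Deheuvels and Mason (1992) and Viallon (2007). Lemma 3.3 below is a crude version of these laws that holds for every width and is proved directly. The exponential representation and the Taylor comparison with the uniform case also underlie Csörgő and Révész (1978), and blocking is the usual method for increments of partial sums [see Csörgő and Révész (1981)]. Lemma 3.1 combines the centering and the bias argument of Cheng (1995) with an inequality for moduli familiar from Popoviciu (1935) and Shisha and Mond (1968). The point here is that these simple steps suffice for the whole theorem.

The theorem is stated and illustrated in Section 2 and proved in Section 3.

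## 2. The main theorem.

Fix $U=[a,b]$ with $0<a<b<1$. As part of the definition (1.1), $K_n(u,t)$ is Borel in $t$ and has a derivative $K_n'(u,t)=\partial K_n(u,t)/\partial u$ for $u\in U$, and $\hat Q_n$ is almost surely differentiable on $U$. One condition is placed on the distribution.

**Q** (SMOOTHNESS). The function $q$ is continuously differentiable on $(0,1)$.

The kernel conditions are those of Cheng (1995), with the same numbering. They refer to a positive sequence $\delta_n\to0$ and to

$$
\Lambda_n^*=\sup_{u\in U}\int_{|t-u|\le\delta_n}|K_n'(u,t)|\,d\mu_n(t),\qquad
R_n=\sup_{u\in U}\int_{|t-u|>\delta_n}|K_n'(u,t)|\,d\mu_n(t).
$$

**K₁.** Each $\mu_n$ is finite and nonzero, with no mass at $0$ or $1$.

**K₂.** $K_n\ge0$, and $\int K_n(u,t)\,d\mu_n(t)=1$ on $U$.

**K₃.** $\int tK_n(u,t)\,d\mu_n(t)=u$ on $U$.

**K₄.** $\int_{|t-u|\le\delta_n}K_n(u,t)\,d\mu_n(t)\to1$ uniformly on $U$.

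**K₅.** $\Lambda_n^*$ and $R_n$ are finite for every $n$.

**K₆.** Either (a) $K_n(u,t)=0$ whenever $u\in U$ and $|t-u|>\delta_n$, or (b) all the $\mu_n$ are carried by one interval $[\varepsilon,1-\varepsilon]\supset U$, where $\varepsilon>0$.

**K₇.** $\delta_n^2\Lambda_n^*+R_n\to0$.

Put $\bar q_n(u)=\int Q(t)K_n'(u,t)\,d\mu_n(t)$, write $d_n=\sup_{u\in U}|\bar q_n(u)-q(u)|$ for the deterministic error, and let

$$
r_n(h)=\sqrt{\frac{h\log(e/h)}{n}}+\frac{\log(en)}{n},\qquad 0<h\le1 .
$$

**THEOREM 2.1.** *If* Q *and* K₁–K₇ *hold, then*

$$
\sup_{u\in U}|\hat q_n(u)-q(u)|=O_p\big(\Lambda_n^*\,r_n(\delta_n)+d_n\big). \tag{2.1}
$$

*The bound remains true with $d_n$ replaced by $\delta_n^2\Lambda_n^*+R_n$. In particular, $\hat q_n\to q$ uniformly on $U$ in probability whenever $\Lambda_n^*r_n(\delta_n)\to0$.*

Cheng assumes that $q$ is twice differentiable, that $u(1-u)|q'(u)|/q(u)\le\gamma$ for some $\gamma$, and that $q$ is finite at, or monotone near, each endpoint. The conclusion there is the bound $O_p(B(q;K_n)+d_n)$, with

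$$
B(q;K_n)=n^{-1/2}\Big[M_q\Lambda_n^*\sqrt{2\delta_n\log\delta_n^{-1}}+M_{q'}+C_0M_qn^{-1/2}A_\gamma(n)\Lambda_n^*\Big].
$$

Here $M_g=\sup_U|g|$, and $C_0n^{-1/2}A_\gamma(n)$ is the Csörgő–Révész approximation rate, in which $A_\gamma(n)$ is at least of order $\log n$. Since $Q$ is strictly increasing, $M_q>0$, and so $\Lambda_n^*r_n(\delta_n)=O(B(q;K_n))$. Thus (2.1) contains Cheng's bound. It also shows that $A_\gamma(n)$ can always be taken to be $\log n$ and that the term $M_{q'}$ can be deleted.

As a first illustration, let $K_n(u,t)\,d\mu_n(t)=\delta_n^{-1}K((t-u)/\delta_n)\,dt$. Here $K$ is a symmetric, continuously differentiable density on the line that vanishes off $[-1,1]$, and $\delta_n<\min(a,1-b)$. Then $\Lambda_n^*=\delta_n^{-1}\int|K'|$ and $R_n=0$. Under Q, uniform consistency therefore follows from $\delta_n\to0$ and $n\delta_n/\log n\to\infty$. In Cheng's statement, as here, consistency must be understood as conditional on the bound tending to zero. Indeed, $\delta_n=n^{-2}$ is allowed by K₁–K₇, and it makes $\hat q_n$ vanish midway between consecutive points $i/n$.

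The proof also allows other window widths. Define

$$
N_n(h)=\sup_{u\in U}\int\Big(1+\frac{|t-u|}{h}\Big)|K_n'(u,t)|\,d\mu_n(t).
$$

Under the conditions of the theorem, for every sequence $h_n\in(0,1]$,

$$
\sup_{u\in U}|\hat q_n(u)-q(u)|=O_p\big(N_n(h_n)\,r_n(h_n)+d_n\big). \tag{2.2}
$$

**EXAMPLE 2.1** (Bernstein polynomials). Assume Q, let $U\subset(\varepsilon,1-\varepsilon)$, and suppose that $q''$ exists and is bounded on $[\varepsilon,1-\varepsilon]$. For $k=k_n\to\infty$, let $\mu_n$ be counting measure on the points $t_j=\varepsilon+(1-2\varepsilon)j/k$, $0\le j\le k$, and set

$$
K_n(u,t_j)=\binom kj v^j(1-v)^{k-j},\qquad v=\frac{u-\varepsilon}{1-2\varepsilon}.
$$

These weights have mean $u$ and variance $\sigma^2=(u-\varepsilon)(1-\varepsilon-u)/k$, which is of exact order $k^{-1}$ on $U$. Their third and fourth central moments are $O(k^{-2})$, and

$$
K_n'(u,t_j)=\sigma^{-2}(t_j-u)K_n(u,t_j).
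$$

With $\delta_n=k^{-3/10}$, the Cauchy–Schwarz and Markov inequalities give K₄, $\Lambda_n^*=O(k^{1/2})$ and $R_n=O(k^{-1}\delta_n^{-3})$. Hence K₁–K₇ hold. Moreover $N_n(h)\le\sup_U\sigma^{-1}+h^{-1}$, and a third-order Taylor expansion of $Q$ gives $d_n=O(k^{-1})$. For $h_n=k^{-1/2}$, the bound (2.2) becomes

$$
O_p\Big(k^{1/4}\sqrt{n^{-1}\log k}+k^{1/2}n^{-1}\log n+k^{-1}\Big).
$$

This is $O_p((n^{-1}\log n)^{2/5})$ when $k$ is of order $(n/\log n)^{2/5}$. The exponent obtained for this estimator by Cheng [(1995), Example 2.1] is $2/(5+6\delta)$, with $\delta>0$ arbitrarily small.

## 3. Lemmas and proofs.

Conditions Q and K₁–K₇ are in force, and $n$ is large. For a function $g$ on an interval $V$, write

$$
\omega_V(g;h)=\sup\{|g(t)-g(s)|: s,t\in V,\ |t-s|\le h\}.
$$

The subscript is omitted when $V=[0,1]$.

Under K₆(a), let $V\subset(0,1)$ be a compact interval with $U$ in its interior. Under K₆(b), let $V=[\varepsilon,1-\varepsilon]$. In both cases, for $u\in U$, integrals against $K_n(u,t)\,d\mu_n(t)$ and $K_n'(u,t)\,d\mu_n(t)$ extend only over $V$.

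Differentiation under the integral sign is justified as follows. By K₅, $K_n'$ is integrable with respect to $du\,d\mu_n(t)$ on $U\times V$. An everywhere differentiable function with an integrable derivative is an indefinite integral of that derivative [Rudin (1987), Theorem 7.21]. Apply this to $K_n(\cdot,t)$ and use Fubini's theorem. For every Borel $g$ bounded on $V$, the function $u\mapsto\int g(t)K_n(u,t)\,d\mu_n(t)$ is then absolutely continuous on $U$, and its derivative is almost everywhere equal to

$$
T_ng(u):=\int g(t)K_n'(u,t)\,d\mu_n(t).
$$

In particular, K₂ and K₃ give, for almost every $u\in U$,

$$
\int K_n'(u,t)\,d\mu_n(t)=0,\qquad \int(t-u)K_n'(u,t)\,d\mu_n(t)=1. \tag{3.1}
$$

**LEMMA 3.1.** *Let $g$ be Borel and bounded on $V$, let $h>0$, and put $C=\sup_V|q'|$. At every $u\in U$ where* (3.1) *holds,*

$$
|T_ng(u)|\le N_n(h)\,\omega_V(g;h),\qquad |\bar q_n(u)-q(u)|\le C(\delta_n^2\Lambda_n^*+R_n).
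$$

*Furthermore, $N_n(\delta_n)\le4\Lambda_n^*$ for large $n$.*

**PROOF.** Cutting the segment from $u$ to $t\in V$ into pieces of length at most $h$ gives

$$
|g(t)-g(u)|\le\Big(1+\frac{|t-u|}{h}\Big)\omega_V(g;h).
$$

By (3.1), $T_ng(u)=\int[g(t)-g(u)]K_n'(u,t)\,d\mu_n(t)$, and the first inequality follows. Again by (3.1),

$$
\bar q_n(u)-q(u)=\int\big[Q(t)-Q(u)-q(u)(t-u)\big]K_n'(u,t)\,d\mu_n(t).
$$

The bracket is at most $C(t-u)^2$ in absolute value, which proves the second inequality.

Finally, the second identity in (3.1) implies $1\le\delta_n\Lambda_n^*+R_n$. Once $R_n\le\frac12$ and $\delta_n\le1$, it follows that $R_n\le\delta_n\Lambda_n^*$ and $N_n(\delta_n)\le2\Lambda_n^*+2R_n/\delta_n\le4\Lambda_n^*$. □

Now let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean 1. Set $\Gamma_0=0$, $\Gamma_k=\xi_1+\dots+\xi_k$ and

$$
Z_n(t)=n^{-1}\Gamma_{\lceil nt\rceil}-t,\qquad 0\le t\le1.
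$$

**LEMMA 3.2.** *For every sequence $h=h_n\in(0,1]$, $\ \omega(Z_n;h)=O_p(r_n(h))$.*

**PROOF.** Put $Y_k=\Gamma_k-k$, $m=\lceil nh\rceil$, $\ell=\log(en/m)\ge1$ and

$$
W=\max_{0\le j\le n/m}\ \max_{0\le k\le2m}|Y_{jm+k}-Y_{jm}|.
$$

If $|t-s|\le h$, then $\lceil ns\rceil$ and $\lceil nt\rceil$ differ by at most $m$, so they lie in a common block $[jm,jm+2m]$ with $0\le j\le n/m$. Since $0\le nZ_n(t)-Y_{\lceil nt\rceil}<1$,

$$
n\,\omega(Z_n;h)\le2W+1. \tag{3.2}
$$

For $|\lambda|\le\frac12$, $Ee^{\lambda(\xi_1-1)}=e^{-\lambda}/(1-\lambda)\le e^{\lambda^2}$. Doob's inequality states that $P(\max_{k\le p}M_k\ge c)\le EM_p/c$ for a nonnegative submartingale $M_k$ and $c>0$. Apply it to $\exp\{\pm\lambda(Y_{jm+k}-Y_{jm})\}$ in each block. There are at most $2n/m\le e^\ell$ blocks, so

$$
P(W\ge x)\le2\exp(\ell+2m\lambda^2-\lambda x),\qquad 0<\lambda\le\tfrac12 .
$$

Take $\lambda=\min(\frac12,\sqrt{\ell/m})$ and $x=(3+y)\ell/\lambda$, with $y>0$. The right side is then at most $2e^{-y}$, so $W=O_p(\ell/\lambda)$. Because $m\le nh+1$ and $1\le\ell\le\min\{\log(e/h),\log(en)\}$,

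$$
1\le\ell/\lambda=\max\big(2\ell,\sqrt{m\ell}\big)\le\sqrt{nh\ell}+2\ell\le2n\,r_n(h).
$$

The lemma now follows from (3.2). □

**LEMMA 3.3.** *For every sequence $h=h_n\in(0,1]$, $\ \omega_V(\tilde Q_n-Q;h)=O_p(r_n(h))$.*

**PROOF.** The vector $(\Gamma_k/\Gamma_{n+1})_{1\le k\le n}$ is distributed as the order statistics of $n$ independent uniform variables on $(0,1)$ [Feller (1971), Section III.3]. Only the distribution for each $n$ matters, so it may be assumed that $\tilde Q_n(t)=Q(t+\beta_n(t))$, where

$$
\beta_n(t)=\frac{\Gamma_{\lceil nt\rceil}}{\Gamma_{n+1}}-t=\rho_nZ_n(t)+(\rho_n-1)t,\qquad \rho_n=\frac n{\Gamma_{n+1}}.
$$

Chebyshev's inequality gives $\rho_n=1+O_p(n^{-1/2})$. Since $hn^{-1/2}\le r_n(h)$, Lemma 3.2 yields $\omega(\beta_n;h)=O_p(r_n(h))$. As $\beta_n(0)=0$, the case $h=1$ shows that $\eta_n:=\sup_{[0,1]}|\beta_n|=O_p(n^{-1/2})$.

Let $V'\subset(0,1)$ be a compact interval with $V$ in its interior, and let $L$ bound $q$ and $|q'|$ on $V'$. With probability tending to 1, $t+\beta_n(t)\in V'$ for all $t\in V$. On that event Taylor's formula gives

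$$
|\tilde Q_n(t)-Q(t)-q(t)\beta_n(t)|\le\tfrac12L\eta_n^2,\qquad t\in V,
$$

and therefore

$$
\omega_V(\tilde Q_n-Q;h)\le L\,\omega(\beta_n;h)+Lh\eta_n+L\eta_n^2 .
$$

Each of the three terms is $O_p(r_n(h))$. □

**PROOF OF THEOREM 2.1.** Almost everywhere on $U$, $\hat q_n-q=T_n(\tilde Q_n-Q)+(\bar q_n-q)$. Hence, by Lemma 3.1,

$$
|\hat q_n(u)-q(u)|\le N_n(h)\,\omega_V(\tilde Q_n-Q;h)+\min\big\{d_n,\ C(\delta_n^2\Lambda_n^*+R_n)\big\} \tag{3.3}
$$

for almost every $u\in U$. The function $\hat Q_n-Q$ is absolutely continuous on $U$, so the right side of (3.3) is a Lipschitz constant for it. Its derivative therefore satisfies (3.3) at every $u\in U$.

Lemma 3.3 now gives (2.2). Taking $h=\delta_n$ and using $N_n(\delta_n)\le4\Lambda_n^*$ gives both forms of (2.1). The consistency statement follows from the second form and K₇. □

**REMARK 3.1.** Neither K₄ nor the nonnegativity of $K_n$ was used, so the theorem also holds for signed kernels satisfying the remaining conditions. If K₂ and K₃ can be differentiated under the integral sign at every point of $U$, as is done in Cheng (1995), then (3.1) has no exceptional set. In that case Lemma 3.1 also gives $d_n\le C(\delta_n^2\Lambda_n^*+R_n)\to0$.
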